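# Newton's iterates avoid the non-stationary points of convex ridge sums with piecewise monotone curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton's method with a line search can converge to a non-stationary point even when the Hessian is positive definite at every iterate. We prove that this does not happen for sums $\sum_i\phi_i(a_i^Tx)$ of convex $C^2$ losses with piecewise monotone second derivatives. If the Hessians at the iterates are positive definite and the steps are Wolfe, backtracking or exact, then every accumulation point is a minimizer, whatever the rank of the Hessian there. Among convex $C^2$ losses that satisfy a doubling condition, we characterize those for which this conclusion holds for all data and all bounded sequences of iterates. For $\ell_p$ regression with fixed $p\ge2$ and $m$ residuals, the unmodified method halves the optimality gap in $O(m^{p/(p-1)})$ iterations on unweighted graphs, and in quasi-polynomially many iterations for any integer matrix of full column rank.

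## 1. Introduction

The simplest globalization of Newton's method for minimizing a $C^2$ function $f:\mathbb R^n\to\mathbb R$ leaves the Hessian untouched and only adjusts the length of the step:

$$\nabla^2f(x_k)\,d_k=-\nabla f(x_k),\tag{1}$$

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad \alpha_k>0.\tag{2}$$

Given $0<\eta<\beta<1$, the Wolfe conditions are

$$f(x_{k+1})-f(x_k)\le\eta\,\nabla f(x_k)^Ts_k,\tag{3}$$

$$\nabla f(x_{k+1})^Ts_k\ge\beta\,\nabla f(x_k)^Ts_k.\tag{4}$$

We call $\alpha_k$ *standard* if it satisfies (3) and (4), or is the largest of $1,\frac12,\frac14,\dots$ that satisfies (3), or minimizes $f$ along the search ray. A *Newton sequence* is a sequence of non-stationary points that satisfies (1) and (2) with standard step sizes and has

$$\nabla^2f(x_k)\ \text{positive definite for every }k.\tag{5}$$

Fletcher [7] asked whether a sequence satisfying (1)–(5) can accumulate at a point $z$ with $\nabla f(z)\neq0$. Byrd, Marazzi and Nocedal [3] excluded one kind of singular point.

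**Theorem 1** ([3]). *If $\nabla^2f(z)$ has rank $n-1$ and its range does not contain $\nabla f(z)$, then no sequence satisfying (1)–(5) converges to $z$.* □

Mascarenhas [13] answered Fletcher's question with two examples, which show that neither hypothesis of theorem 1 can be removed. Jarre and Toint [9] then showed that strict convexity does not prevent the failure. The usual convergence theorems assume bounded condition numbers [7], self-concordance [14] or stable Hessians [10], and none of these assumptions lets the Hessian lose rank. When it can lose rank, the common remedy is to regularize it, as in [15] and more recently in [12, 20].

Mascarenhas's functions oscillate rapidly, and he regarded such counterexamples as inherently artificial. This leaves the question behind Fletcher's: is the unmodified method safe on the singular problems that people actually solve? We study it for *ridge sums*

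$$f(x)=\sum_{i=1}^m\phi_i(a_i^Tx),\qquad a_i\in\mathbb R^n,\quad \phi_i\in C^2(\mathbb R).\tag{6}$$

This is the form of regression, of generalized linear models, of penalty functions for linear constraints and of separable network problems. We say that a function on $\mathbb R$ is *piecewise monotone* if every point has a left and a right neighborhood on each of which the function is monotone.

**Theorem 2.** *Let $f$ be a ridge sum with convex losses $\phi_i$, and let $\nabla f(z)\ne0$. Suppose that, for some $C$,*

$$|\phi_i'(t)-\phi_i'(a_i^Tz)|\le C\,|\phi_i''(t)|\qquad\text{for all } i\text{ and all }t\text{ near }a_i^Tz.\tag{7}$$

*Then $z$ has a neighborhood that contains only finitely many terms of any Newton sequence. If every $\phi_i''$ is piecewise monotone, then (7) holds at every $z$, and so every accumulation point of every Newton sequence is a global minimizer.*

The last sentence applies to all convex analytic losses, to $|t-b|^p$ for $p\ge2$, and to $\max(t-b,0)^p$ for $p>2$. It makes no assumption about $\nabla^2f(z)$. For instance, it covers $y+25y^2+t^4$ and $y+y^4+t^4$, which have the same gradients and Hessians at the origin as the two examples in [13]. The proof shows that the Newton direction satisfies an angle condition near $z$, although the condition number of the Hessian may be unbounded. It also works for nonconvex losses if the Hessian in (1) and (5) is replaced by $\sum_i|\phi_i''(a_i^Tx_k)|\,a_ia_i^T$. The accumulation points are then stationary.

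Our next result determines how much oscillation the method tolerates. For a convex $C^2$ function $f$, put

$$R(x,s)=f(x+s)-f(x)-\nabla f(x)^Ts,\qquad E(x,s)=(\nabla f(x+s)-\nabla f(x))^Ts.$$

We call $f$ *balanced* if for every bounded set $X$ there is a $K>0$ such that

$$E(x,s)\le K\,R(x,s)\qquad\text{whenever }x,\ x+s\in X.\tag{8}$$

This is a doubling condition on the curvature along lines, of a kind familiar from the theory of the Monge–Ampère equation. We call $f$ *regular* if for every $z$ and every $\varepsilon>0$

$$\big((\nabla f(x)-\nabla f(z))^Tu\big)^2\le\varepsilon\,u^T\nabla^2f(x)\,u\qquad\text{for all }u\text{ and all }x\text{ near }z.\tag{9}$$

In one variable this says that $(\phi'(t)-\phi'(z))^2=o(\phi''(t))$ as $t\to z$.

**Theorem 3.** *(a) If a convex $C^2$ function is balanced and regular, then every accumulation point of every bounded Newton sequence is a minimizer.*

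*(b) If a convex $\phi\in C^2(\mathbb R)$ is not regular, then for some constant $c$ and any $0<\eta<\beta<1$ the function $y^2/2+\phi(t)-ct$ has a sequence that satisfies (1)–(5) and converges to a non-stationary point.*

*Consequently, a balanced loss $\phi$ is regular if and only if the conclusion of (a) holds for all functions $q(x)+\sum_i\phi(a_i^Tx-b_i)$ with $q$ a convex polynomial of degree at most two.*

Part (a) is not limited to ridge sums. It covers a linear function plus $\sum_i\|A_ix-b_i\|^{p_i}$ with matrices $A_i$ and exponents $p_i\ge2$, and hence piecewise linear finite element discretizations of the $p$-Laplacian for $p\ge 2$.

We also bound the number of iterations. An *elementary vector* of a subspace is a nonzero member with minimal support. The *circuit imbalance* $\kappa$ of $\ker A^T$ is the largest ratio between the absolute values of two nonzero entries of an elementary vector [6]. We put $\kappa=1$ if $\ker A^T=0$, and write $G_k=f(x_k)-\min f$.

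**Theorem 4.** *Let $f(x)=\frac1p\|Ax-b\|_p^p$, where $p\ge2$ and $A$ is $m\times n$ of rank $n$. There is a $C$, depending only on $p$, $\eta$ and $\beta$, such that every Newton sequence satisfies, for all $k$,*

$$G_{k+1}\le\Big(1-\frac1{C(\kappa m)^{p/(p-1)}}\Big)G_k,\tag{10}$$

$$G_{k+N}\le \frac{G_k}2\qquad\text{if}\quad N\ge Cm^4\binom{m+J}{J},\quad J=\lceil\log_2\log_2(2\kappa^2)\rceil.\tag{11}$$

*Condition (5) can be dropped if $d_k$ is the solution of (1) with the least $\|Ad_k\|$.*

By Cramer's rule, $\kappa$ is at most the largest absolute value of a minor when $A$ has integer entries. Thus $\kappa=1$ for minimum $p$-norm flows and $p$-Laplacian interpolation on unweighted graphs. If the entries are integers of $L\ge2$ bits, then (11) halves the gap in $m^{O(\log(nL))}$ iterations, for every $b$ and every starting point.

**Theorem 5.** *Let $f$ be a ridge sum of $m$ convex real analytic losses that attains its minimum. Then every Newton sequence converges to the unique minimizer. As $\varepsilon\to0$, it reaches $G_k\le\varepsilon$ within $O\big(\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^m\big)$ iterations, with a constant that may depend on $f$ and on the sequence.*

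The method of theorem 4 is iteratively reweighted least squares with a line search, which goes back to Karlovitz [11] and to Fletcher, Grant and Hebden [8]. Adil, Peng and Sachdeva [2] obtained a global linear rate by adding a positive padding to the weights, which is a regularization of the Hessian. Their bound, and the one in [1], are smaller than ours and do not involve $\kappa$. The point of theorem 4 is that it concerns the original method, for which we know of no earlier bound of this kind.

Three questions remain open. We do not know whether (11) can be made polynomial in $m$ and $\log\kappa$, whether the iterated logarithm in theorem 5 is needed, or what the exact criterion is for losses that are not balanced.

Throughout, $\|\cdot\|$ is the Euclidean norm, $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. We write

$$\delta_k^2=-g_k^Td_k,\qquad\Delta_k=-g_k^Ts_k=\alpha_k\delta_k^2,\qquad\text{so that}\quad s_k^TH_ks_k=\alpha_k\Delta_k=\Delta_k^2/\delta_k^2.\tag{12}$$

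## 2. The angle

This section proves theorem 2. We use two estimates from the theory of interior point methods. The first is essentially due to Tseng and Luo [19], and the second to Dikin [5], Stewart [17] and Todd [18]. We include a short proof by the determinantal approach of [4].

**Lemma 1.** *Fix $a_1,\dots,a_m$. For each $y\in\mathbb R^n$ there is a $\Gamma(y)\ge0$ such that, for all $w_i\ge0$ that make $B=\sum_iw_ia_ia_i^T$ positive definite,*

$$\|B^{-1}y\|\le\Gamma(y)\,y^TB^{-1}y\qquad\text{and}\qquad\|w_iB^{-1}a_i\|\le\Gamma(a_i).$$

*Proof.* For a set $S$ of $n-1$ indices, define $v_S$ by letting $v_S^Ty$ be the determinant with rows $a_i^T$, $i\in S$, and $y^T$. The Cauchy–Binet formula gives

$$(1+y^TB^{-1}y)\det B=\det(B+yy^T)=\det B+\sum_S(v_S^Ty)^2\prod_{i\in S}w_i .$$

Hence $B^{-1}=\sum_S\pi_Sv_Sv_S^T$ with $\pi_S\ge0$, and the $v_S$ do not depend on the weights. Let $\Gamma(y)$ be the largest ratio $\|v_S\|/|v_S^Ty|$ with $v_S^Ty\ne0$, or zero if there is none. Then

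$$\|B^{-1}y\|\le\sum_S\pi_S|v_S^Ty|\,\|v_S\|\le\Gamma(y)\sum_S\pi_S(v_S^Ty)^2=\Gamma(y)\,y^TB^{-1}y.$$

Since $B-w_ia_ia_i^T$ is positive semidefinite, $w_ia_i^TB^{-1}a_i\le1$. The second estimate follows by taking $y=a_i$. □

The function $\Gamma$ need not be locally bounded, so we cannot simply apply the lemma to $y=\nabla f(x)$. Instead we freeze the gradient at $z$ and use (7) to absorb the difference.

*Proof of theorem 2.* Let $x$ be near $z$, put $w_i=|\phi_i''(a_i^Tx)|$, and suppose that $B=\sum_i w_ia_ia_i^T$ is positive definite. For convex losses $B=\nabla^2f(x)$. Write

$$g=\nabla f(x),\qquad g_*=\nabla f(z),\qquad d=-B^{-1}g,\qquad d_*=-B^{-1}g_*.$$

By (7), $g-g_*=\sum_ie_iw_ia_i$ with $|e_i|\le C$. Lemma 1 yields

$$\|d-d_*\|\le C_1:=C\sum_i\Gamma(a_i).\tag{13}$$

With $\Gamma=\Gamma(g_*)$ and $C_2=C_1(1+\Gamma\|g_*\|)$, it also yields

$$\|d\|\le C_1-\Gamma g_*^Td_*\le C_2-\Gamma g^Td+\Gamma\|g-g_*\|\,\|d\|.$$

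On a small neighborhood of $z$ we have $\Gamma\|g-g_*\|\le\frac12$, $\|g\|\ge\frac12\|g_*\|$ and $\|B\|\le L$ for some $L$. There $-g^Td\ge\|g_*\|^2/(4L)$, so $C_2$ is at most a fixed multiple of $-g^Td$. We obtain a $\gamma>0$, independent of $x$, such that

$$-g^Td\ge\gamma\|d\|\qquad\text{and}\qquad\|d\|\ge\|g_*\|/(2L).\tag{14}$$

Choose $0<\rho\le\|g_*\|/(2L)$ so that (14) holds for $\|x-z\|\le\rho$, and so that any two gradients at points within $2\rho$ of $z$ differ by less than $(1-\beta)\gamma$. Suppose that $\|x_k-z\|\le\rho$, and let $s$ be a positive multiple of $d_k$ with $\|s\|\le\rho$. For $0\le\xi\le1$,

$$\nabla f(x_k+\xi s)^Ts<g_k^Ts+(1-\beta)\gamma\|s\|\le\beta\,g_k^Ts.$$

So $s$ satisfies (3) and violates (4). Therefore Wolfe and backtracking steps have length at least $\rho/2$, and an exact search does at least as well as the step of length $\rho$. In all cases

$$f(x_k)-f(x_{k+1})\ge\eta\gamma\rho/2.$$

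The values $f(x_k)$ decrease and $f$ is bounded on the ball $\|x-z\|\le\rho$. Hence only finitely many iterates lie in this ball.

Finally, let $\phi''$ be piecewise monotone and fix $t_0$. If $\phi''(t_0)\ne0$, then $|\phi'(t)-\phi'(t_0)|\le|\phi''(t)|$ near $t_0$ by continuity. If $\phi''(t_0)=0$, then near $t_0$ the function $|\phi''|$ does not decrease as we move away from $t_0$. Thus $|\phi'(t)-\phi'(t_0)|\le|t-t_0|\,|\phi''(t)|$. This proves (7) at every $z$. □

## 3. The distance to the limit

This section proves part (a) of theorem 3. Here we do not use an angle condition. We show instead that short Newton steps increase the Bregman distance to their supposed limit.

We first list some balanced and regular functions. Both properties are preserved by sums and by affine substitutions. They hold for affine functions and for functions whose Hessian is everywhere positive definite, and hence for convex quadratics. For $q\ge0$ we have

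$$\int_0^1\|r+\xi v\|^q\,d\xi\ \asymp\ \int_0^1(1-\xi)\|r+\xi v\|^q\,d\xi\ \asymp\ \|r\|^q+\|v\|^q,\tag{15}$$

where $\asymp$ means that the ratio lies between two positive constants, and $0^0=1$. Indeed, all three expressions are continuous, homogeneous of degree $q$ and positive for $(r,v)\ne0$. For $p\ge2$ the eigenvalues of the Hessian of $\|x\|^p$ are comparable to $\|x\|^{p-2}$, so this function is balanced by (15). It is also regular, because its squared gradient has order $\|x\|^{2p-2}$ at the origin and its Hessian is positive definite elsewhere.

These remarks justify the applications mentioned after theorem 3. They also show that its last sentence follows from (a) and (b).

**Lemma 2.** *Let $f$ be convex and satisfy (8) on a convex set that contains $x_k$ and $x_k+2s_k$. If $\alpha_k$ is standard, then for some $c>0$ depending only on $K$, $\eta$ and $\beta$,*

$$f(x_k)-f(x_{k+1})\ge c\Delta_k,\qquad\text{and either}\quad\alpha_k=1\quad\text{or}\quad R(x_k,s_k)\ge c\Delta_k.$$

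*Proof.* For Wolfe and backtracking steps the first inequality is (3). A Wolfe step has $E(x_k,s_k)\ge(1-\beta)\Delta_k$, and (8) gives the second.

An exact step has $E(x_k,s_k)=E(x_{k+1},-s_k)=\Delta_k$ and $f(x_k)-f(x_{k+1})=R(x_{k+1},-s_k)$. So (8) gives both inequalities.

If backtracking returns $\alpha_k<1$, then $2s_k$ was rejected, and $h(\xi)=R(x_k,\xi s_k)$ satisfies $h(2)>2(1-\eta)\Delta_k$. By (8), $\xi h'(\xi)\le Kh(\xi)$, so that $h(2)\le2^Kh(1)$. □

*Proof of theorem 3(a).* Suppose that an accumulation point $z$ has $g_*=\nabla f(z)\ne0$. Then $f(x_k)$ decreases to $f(z)$, and lemma 2 gives $\Delta_k\to0$. All accumulation points have the value $f(z)$, so by convexity none is stationary. Since the $H_k$ are bounded, $\delta_k\ge\delta$ for some $\delta>0$. By (12), $\alpha_k\to0$. Hence $R(x_k,s_k)\ge c\Delta_k$ for large $k$.

Let $D(x)=f(x)-f(z)-g_*^T(x-z)$. This function is nonnegative, and it vanishes exactly on $F=\{x:\nabla f(x)=g_*\}$. Applying (9) at each point of $F$, we find an open set $U\supset F$ on which

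$$|(\nabla f(x)-g_*)^Tu|\le\tfrac12c\delta\,\big(u^T\nabla^2f(x)u\big)^{1/2}\qquad\text{for all }u.$$

If $k$ is large and $x_k\in U$, then (12) gives

$$D(x_{k+1})-D(x_k)=R(x_k,s_k)+(g_k-g_*)^Ts_k\ge c\Delta_k-\tfrac12c\delta\,\Delta_k/\delta_k>0.\tag{16}$$

On the other hand, $\liminf D(x_k)=0$. So there is an infinite set of indices $k$ along which $D(x_{k+1})\le D(x_k)$ and $D(x_{k+1})\to0$. To see this, let $k+1$ run over the zeros of the sequence $D(x_j)$ if there are infinitely many, and over the record lows of a positive tail otherwise.

By (16), $x_k\notin U$ for the large indices in this set. Passing to a subsequence, we get $x_k\to y\notin U$ and $x_{k+1}\to y'\in F$. Moreover,

$$R(y,y'-y)=\lim\big(f(x_{k+1})-f(x_k)+\Delta_k\big)=0.$$

Thus $y'$ minimizes the convex function $f(x)-\nabla f(y)^Tx$, and $\nabla f(y)=\nabla f(y')=g_*$. This puts $y$ in $F\subset U$, a contradiction. □

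## 4. The examples

This section proves part (b) of theorem 3 and applies it to specific losses. As in [9, 13], the iterates are placed where the curvature is exceptionally small. The difference is that the loss is now given, and we must find such points in it.

Let $\phi$ fail to be regular. After a translation, a reflection and the subtraction of an affine function, we may assume that $\phi(0)=\phi'(0)=0$ and that, for some $\varepsilon>0$, there are arbitrarily small $t>0$ with $\phi'(t)^2>\varepsilon\phi''(t)$. In particular, $\phi'>0$ on $(0,\infty)$.

The continuous function $\phi''/\phi'^2$ is the derivative of $-1/\phi'$, so it is unbounded on every interval $(0,t)$. It also takes values below $1/\varepsilon$ on each such interval. Hence we can choose $t_k\downarrow0$ so that $\sigma_k=\phi'(t_k)$ satisfies

$$\phi''(t_k)=\sigma_k^2/\varepsilon\qquad\text{and}\qquad\sigma_{k+1}/\sigma_k\to0.$$

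The numbers $\alpha_k=\sigma_k(t_k-t_{k+1})/\varepsilon$ are positive and summable, and we may assume that they are less than one. Choose $\lambda\in(\eta,\beta)$ and $y_*>0$ with $y_*^2/(y_*^2+\varepsilon)=\lambda$. Define

$$f(y,t)=\frac{y^2}2+\phi(t),\qquad y_k=y_*\prod_{j\ge k}(1-\alpha_j)^{-1},\qquad x_k=(y_k,t_k).$$

Then $x_k\to(y_*,0)$, where the gradient is $(y_*,0)\ne0$.

The Hessian $H_k=\operatorname{diag}(1,\sigma_k^2/\varepsilon)$ is positive definite, which is (5) (✓). The Newton direction is $d_k=-(y_k,\varepsilon/\sigma_k)$, and $x_{k+1}=x_k+\alpha_kd_k$, which gives (1) and (2) (✓). Since $\Delta_k=\alpha_k(y_k^2+\varepsilon)$ and $\phi(t_{k+1})\le\phi(t_k)$, we have

$$\frac{f(x_k)-f(x_{k+1})}{\Delta_k}\ge\frac{y_k^2(1-\alpha_k/2)}{y_k^2+\varepsilon}\to\lambda>\eta,$$

$$\frac{-g_{k+1}^Ts_k}{\Delta_k}=\frac{y_ky_{k+1}+\varepsilon\sigma_{k+1}/\sigma_k}{y_k^2+\varepsilon}\to\lambda<\beta.$$

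After finitely many terms are discarded, (3) and (4) hold (✓). This completes the proof of theorem 3. □

Table 1 shows both sides of the criterion. In it $\phi'(0)=0$, and $w(t)$ is the distance from $t$ to $Z=\{0\}\cup\{\pm2^j:j\in\mathbb Z\}$. The last column refers to the functions $q(x)+\sum_i\phi(a_i^Tx-b_i)$ of theorem 3.

**Table 1.** Three oscillating losses

| Example | $\phi''(t)$ | Properties | Non-stationary limits |
|---|---|---|---|
| 1 | $w(t)+\lvert t\rvert^\nu$, $1\le\nu<4$ | balanced, regular | for no data |
| 2 | $w(t)+\lvert t\rvert^\nu$, $\nu\ge4$ | balanced, not regular | for some data |
| 3 | $e^{-1/\lvert t\rvert}\sin^2(1/t)+e^{-3/\lvert t\rvert}$ | $C^\infty$, not regular | for some data |

In each example $\phi''>0$ away from the origin, so regularity needs checking only there. In examples 1 and 2 we have $|\phi'(t)|\le t^2$ and $\phi''(t)\ge|t|^\nu$ for $|t|\le1$. At $t=2^{-k}$ we have $\phi'(t)\ge t^2/16$ and $\phi''(t)=t^\nu$. So $\phi$ is regular exactly when $\nu<4$. In example 3, at $t=1/(k\pi)$, the derivative $\phi'(t)$ is at least a constant times $k^{-2}e^{-k\pi}$, whereas $\phi''(t)=e^{-3k\pi}$.

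To see that examples 1 and 2 are balanced, it suffices by (15) to treat the term $w$. Consider a segment of length $2\ell$, let $I$ be its first half, and put $\mu=\max_Iw$. The quarter of $I$ farthest from the origin has at most one point of $Z$ in its interior, so $\mu\ge\ell/16$. Since $w$ is 1-Lipschitz, $w\le17\mu$ on the whole segment, and $w\ge\mu/2$ on a part of $I$ of length at least $\ell/32$. Thus the contributions of $w$ to $E$ and to $R$ are both comparable to $\mu\ell^2$, which gives (8).

## 5. The rates

This section proves theorems 4 and 5 in a common setting. Let $f$ be an affine function plus a ridge sum (6) with convex losses. Let $X$ be a convex set that contains a minimizer $x_*$ and all the points $x_k$ and $x_k+2s_k$. Assume that there are $b_i\in\mathbb R$ and $p_i\ge2$ with

$$\phi_i''(a_i^Tx)\asymp|a_i^Tx-b_i|^{p_i-2}\qquad\text{for }x\in X.\tag{17}$$

The constants implied by $\asymp$, $\lesssim$ and $\gtrsim$ depend only on those in (17), on the exponents, and on $\eta$ and $\beta$. In theorem 4 we take $X=\mathbb R^n$, and they depend only on $p$, $\eta$ and $\beta$.

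For $x,x+s\in X$ write $r_i=a_i^Tx-b_i$, $v_i=a_i^Ts$ and $H=\nabla^2f(x)$. Taylor's formula and (15) give

$$s^THs\asymp\sum_i|r_i|^{p_i-2}v_i^2,\qquad R(x,s)\asymp E(x,s)\asymp s^THs+\sum_i|v_i|^{p_i}.\tag{18}$$

In particular (8) holds on $X$. With $x=x_k$ and $s=s_k$, lemma 2 and (12) yield

$$G_k-G_{k+1}\gtrsim\Delta_k,\qquad\Delta_k\lesssim\alpha_k\Delta_k+\sum_i|v_i|^{p_i},\tag{19}$$

the second inequality being trivial when $\alpha_k=1$. With $s=x_*-x_k$ instead, (18) gives, for some $c>0$,

$$G_k=d_k^TH_ks-R(x_k,s)\le\delta_k(s^TH_ks)^{1/2}-c\,s^TH_ks\lesssim\delta_k^2.\tag{20}$$

These estimates use (1) but not (5).

### 5.1. A lower bound on the step size

**Lemma 3.** *In the setting of theorem 4, $\|Ad_k\|_p^p\le(\kappa m)^p\delta_k^2$.*

*Proof.* Put $r=Ax_k-b$, $u=Ad_k$ and $W=\operatorname{diag}(|r_i|^{p-2})$. Equation (1) reads

$$A^TW\big(r+(p-1)u\big)=0.\tag{21}$$

These are the normal equations of a weighted least squares problem, so they always have a solution. We claim that

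$$|u_i|\le\kappa\sum_j\min(|u_j|,|r_j|)\qquad\text{for all }i.\tag{22}$$

We first prove this when (21) holds with an arbitrary positive diagonal matrix $W$. If $|u_i|\le|r_i|$ there is nothing to prove. Otherwise the vector $y=W(r+(p-1)u)\in\ker A^T$ has $y_iu_i>0$.

Every vector in a subspace is a sum of elementary vectors whose nonzero entries have the same signs as its own [16]. So there is an elementary $h\in\ker A^T$ with $|h_i|=1$ and with $h_jy_j>0$ whenever $h_j\neq0$. Since $h^Tu=0$,

$$|u_i|=h_iu_i\le\kappa\sum_{j:\,h_ju_j<0}|u_j|.$$

If $h_ju_j<0$, then $(r_j+(p-1)u_j)u_j<0$, which forces $|u_j|<|r_j|$. This proves (22) for positive weights.

If some weights vanish, the corresponding $r_i$ are zero. Replace these weights by $\omega>0$. This adds to the least squares problem a penalty proportional to $\omega$ on the squares of the corresponding $u_i$. All solutions of the original problem share the other entries of $u$. So, as $\omega\to0$, the penalized solution tends to the solution with the least $\|u\|$, and (22) passes to the limit.

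Now $\min(|u_j|,|r_j|)^p\le|r_j|^{p-2}u_j^2$, and the sum of the right-hand sides is $\delta_k^2/(p-1)\le\delta_k^2$. By (22) and Hölder's inequality, $|u_i|^p\le\kappa^pm^{p-1}\delta_k^2$. Summing over $i$ proves the lemma. □

By lemma 3, the second inequality in (19) gives $1\lesssim\alpha_k+\alpha_k^{p-1}(\kappa m)^p$. Therefore

$$\alpha_k\gtrsim(\kappa m)^{-p/(p-1)}.\tag{23}$$

By (19) and (20), $G_k-G_{k+1}\gtrsim\alpha_k\delta_k^2\gtrsim\alpha_kG_k$. This proves (10).

### 5.2. Counting the short steps

We will see that a very short step moves some residual far from zero, relative to the progress made. Further short steps can bring that residual back only slowly. The next lemma turns this into a count.

**Lemma 4.** *Let $M\ge1$, let $J\ge0$ be an integer, and put $\tau_j=(2m)^{-2^j}/(4m^2M)$. Suppose that, for each $k$ in a finite interval of integers, numbers $\theta_k\in(\tau_J,\tau_0]$ and $\rho_{i,k}$, $1\le i\le m$, satisfy:*

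*(i) $\rho_{i,k+1}\ge\rho_{i,k}-\theta_k$ for all $i$;*

*(ii) $\rho_{i,k}\le\theta_k$ and $\rho_{i,k+1}\ge\sqrt{\theta_k/M}$ for some $i=i(k)$.*

*Then the interval has fewer than $\binom{m+J}J$ elements.*

*Proof.* The thresholds satisfy $\sqrt{\tau_{j+1}/M}=2m\tau_j$ and $2m\tau_{j+1}\le\tau_j$. For $0\le j\le J$ and $0\le q\le m$, call a subinterval a *$(j,q)$-run* if $\theta_k\le\tau_j$ on it and $i(k)$ takes at most $q$ values on it. We show by induction on $q+J-j$ that such a run has fewer than $\binom{q+J-j}q$ elements, and that its $\theta_k$ add up to at most $2q\tau_j$.

If $j=J$ or $q=0$, the run is empty. If all its $\theta_k$ are at most $\tau_{j+1}$, it is a $(j+1,q)$-run and the claims follow by induction. Otherwise let $k$ be its first element with $\theta_k>\tau_{j+1}$, and put $i=i(k)$. The elements before $k$ form a $(j+1,q)$-run.

The index $i$ cannot occur again in the run. Suppose that $l>k$ were its next occurrence. The elements strictly between $k$ and $l$ form a $(j,q-1)$-run, so (i), (ii) and the induction hypothesis give

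$$\rho_{i,l}\ge2m\tau_j-2(q-1)\tau_j\ge2\tau_j>\theta_l.$$

This contradicts (ii). Hence the elements after $k$ form a $(j,q-1)$-run.

It follows that the number of elements in the whole run is at most

$$\binom{q+J-j-1}{q}+\binom{q+J-j-1}{q-1}-1=\binom{q+J-j}{q}-1.$$

Its $\theta_k$ add up to at most $2q\tau_{j+1}+\tau_j+2(q-1)\tau_j\le2q\tau_j$. This completes the induction, and the case $j=0$, $q=m$ is the lemma. □

We return to the setting (17). Fix $k_0$ and put $G=G_{k_0}$. The indices $k\ge k_0$ with $G_k>G/2$ form a *phase*.

**Lemma 5.** *If $\alpha_k\ge c_0m^{-2}2^{-2^J}$ throughout a phase, with $c_0>0$ and $J\ge0$ an integer, then the phase has at most $Cm^4\binom{m+J}J$ elements. The constant $C$ depends only on $c_0$ and the implied constants above.*

*Proof.* Put $\theta_k=\Delta_k/G$. Within the phase, (19) and (20) give

$$\sum_k\theta_k\lesssim1\qquad\text{and}\qquad\alpha_k=\Delta_k/\delta_k^2\lesssim\theta_k.\tag{24}$$

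In particular the phase is finite. Let $r_i$ and $v_i$ refer to $x_k$ and $s_k$. Since $s_k^TH_ks_k=\alpha_k\Delta_k\lesssim\theta_k^2G$, (18) gives

$$|r_i|^{p_i/2-1}|v_i|\lesssim\theta_k\sqrt G\qquad\text{for all }i.\tag{25}$$

Define $\rho_{i,k}=|r_i|^{p_i/2}/(C_3\sqrt G)$ and $M=C_4m$, where first $C_3$ and then $C_4$ are taken sufficiently large. By convexity,

$$|r_i+v_i|^{p_i/2}\ge|r_i|^{p_i/2}-\tfrac{p_i}2|r_i|^{p_i/2-1}|v_i|.$$

Together with (25), this gives condition (i) of lemma 4.

Suppose that $\theta_k\le\tau_0$, so that $\theta_k\le1/(C_4m)$. By (24), the term $\alpha_k\Delta_k$ in (19) can be absorbed into the left-hand side. Hence some $i$ has

$$|v_i|^{p_i}\gtrsim\theta_kG/m.\tag{26}$$

If $|r_i|\ge|v_i|/2$, then (25) would give $|v_i|^{p_i}\lesssim\theta_k^2G$, which contradicts (26) for large $C_4$. So $|r_i|<|v_i|/2$. Now (25) gives $\rho_{i,k}\le\theta_k$. Also $|r_i+v_i|\ge|v_i|/2$, so (26) gives $\rho_{i,k+1}\ge\sqrt{\theta_k/M}$. This is condition (ii).

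Finally, $\tau_J\le2^{-2^J}/(4C_4m^3)$. So the hypothesis and (24) give $\theta_k>\tau_J$ throughout the phase when $C_4$ is large.

By (24), only $O(1/\tau_0)=O(m^4)$ indices in the phase have $\theta_k>\tau_0$. They divide the remaining indices into $O(m^4)$ intervals, and lemma 4 applies to each of them. □

*Proof of theorem 4.* We have already proved (10). For the $J$ in (11), inequality (23) gives $\alpha_k\gtrsim(\kappa m)^{-2}\ge m^{-2}2^{-2^J}$. So (11) follows from lemma 5. □

*Proof of theorem 5.* A convex analytic loss is either affine or strictly convex. By (5), the vectors $a_i$ of the strictly convex losses span $\mathbb R^n$. Thus $f$ is strictly convex, its minimizer $x_*$ is unique, and its level sets are bounded. Theorem 2 gives $x_k\to x_*$.

Put $b_i=a_i^Tx_*$. By analyticity, the losses that are not affine satisfy (17) on a small ball $X$ centered at $x_*$. After finitely many terms are discarded, $X$ contains all $x_k$ and $x_k+2s_k$.

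The derivation of (13) did not use $g_*\ne0$. For $z=x_*$ we have $d_*=0$, so (13) shows that the $d_k$ are bounded. Hence $R(x_k,s_k)=O(\alpha_k^2)$. By lemma 2, either $\alpha_k=1$ or $\alpha_k$ is at least a constant times $\delta_k^2$. By (20), in both cases $\alpha_k\ge cG_k$ for some $c>0$.

In every phase that starts with a gap larger than $\varepsilon$ we thus have $\alpha_k\ge c\varepsilon/2$. Lemma 5 applies with $J=\lceil\log_2\log_2(1/\varepsilon)\rceil$. There are $O(\log(1/\varepsilon))$ successive phases before the gap reaches $\varepsilon$, and $\binom{m+J}J\le(J+1)^m$. This gives the stated bound. □

## References

1. D. Adil, R. Kyng, R. Peng and S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2019.
2. D. Adil, R. Peng and S. Sachdeva, Fast, provably convergent IRLS algorithm for $p$-norm linear regression, Advances in Neural Information Processing Systems **32**, 2019.
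3. R. Byrd, M. Marazzi and J. Nocedal, On the convergence of Newton iterations to non-stationary points, Math. Prog. **99**, 127–148, 2004.
4. A. Ben-Tal and M. Teboulle, A geometric property of the least squares solution of linear equations, Linear Algebra Appl. **139**, 165–170, 1990.
5. I. I. Dikin, On the speed of an iterative process, Upravlyaemye Sistemy **12**, 54–60, 1974.
6. F. Ekbatani, B. Natura and L. A. Végh, Circuit imbalance measures and linear programming, in *Surveys in Combinatorics 2022*, Cambridge University Press, 2022.
7. R. Fletcher, *Practical Methods of Optimization*, second edition, Wiley, 1987.
8. R. Fletcher, J. A. Grant and M. D. Hebden, The calculation of linear best $L_p$ approximations, Computer J. **14**, 276–279, 1971.
9. F. Jarre and Ph. L. Toint, Simple examples for the failure of Newton's method with line search for strictly convex minimization, Math. Prog. **158**, 23–34, 2016.
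10. S. P. Karimireddy, S. U. Stich and M. Jaggi, Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients, arXiv:1806.00413, 2018.
11. L. A. Karlovitz, Construction of nearest points in the $L^p$, $p$ even, and $L^\infty$ norms. I, J. Approx. Theory **3**, 123–127, 1970.
12. A. Lim and F. Roosta, Faithful-Newton framework: bridging inner and outer solvers for enhanced optimization, arXiv:2506.13154, 2025.
13. W. F. Mascarenhas, Newton's iterates can converge to non-stationary points, Math. Prog. **112**, 327–334, 2008.
14. Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.
15. Y. Nesterov and B. T. Polyak, Cubic regularization of Newton method and its global performance, Math. Prog. **108**, 177–205, 2006.
16. R. T. Rockafellar, The elementary vectors of a subspace of $R^N$, in *Combinatorial Mathematics and its Applications*, University of North Carolina Press, 104–127, 1969.
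17. G. W. Stewart, On scaled projections and pseudoinverses, Linear Algebra Appl. **112**, 189–193, 1989.
18. M. J. Todd, A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, Oper. Res. **38**, 1006–1018, 1990.
19. P. Tseng and Z.-Q. Luo, On the convergence of the affine-scaling algorithm, Math. Prog. **56**, 301–319, 1992.
20. H. Zeng, Y. Liu, W. Ouyang and A. Milzarek, A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection, arXiv:2601.01575, 2026.
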